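# An Efficient Oracle Property and Faster Than Root-n Rates for the Heteroscedastic Accelerated Failure Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sparse median regression in the accelerated failure time model with completely random censoring and unknown heteroscedasticity. Variables are selected by Kaplan–Meier corrected sign tests, and the selected model is refitted by least absolute deviations (LAD) with learned weights. For a fixed law with $s$ nonzero coefficients, the refit has the oracle property whenever the number $d$ of covariates satisfies $\log d=o(n)$. This needs a rank condition and an integrability condition on the error density, but no smoothness in the covariates and no tail condition on the censoring. Under a square-integrable density envelope and a boundary condition, the limiting covariance is the semiparametric information bound. The selection step also satisfies a finite-sample error bound. With uniform covariates, adequate follow-up, and an error scale equal to the $\nu$th power of an unknown inactive covariate, $\nu>1/2$, it estimates the other coefficients at the rate $\{s\log(nd)/n\}^{\nu}$. This rate is minimax for $d\ge\max(n,s^2)$. The procedure involves combinatorial searches.

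**Keywords** Heteroscedasticity, Kaplan–Meier estimator, median regression, minimax rate, oracle property, semiparametric efficiency

**MR(2020) Subject Classification** 62N01, 62N02, 62F12, 62C20

## 1 Introduction

A selection procedure has the oracle property if it finds the true model and then performs like a reference estimator to which that model is revealed (Fan and Li [6]). The strength of this guarantee depends on the reference estimator.

For the accelerated failure time (AFT) model, a common robust choice is the Kaplan–Meier weighted LAD estimator of Huang et al. [10]. Wang et al. [22, Theorem 3.3] proved that an adaptively penalized version matches this reference. Their theorem assumes a fixed dimension, bounded covariates, follow-up over the whole support of the failure time, and the tail conditions of Stute [19]. It allows heteroscedastic errors, but the estimator does not exploit them.

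Other work treats high dimensions. Müller and van de Geer [13] analysed a penalized Powell estimator. He et al. [8] obtained the rate $(s\log d/n)^{1/2}$ for censored quantile regression under a linear model for a range of quantiles. Without censoring, Tan et al. [20] proved an oracle property for signals of order $(\log d/n)^{1/2}$. These methods do not weight subjects by their precision, and their guarantees are on the root-$n$ scale.

Efficient weighting has been studied in fixed dimension. Newey and Powell [14] attained the information bound for uncensored data and for known censoring points. Lee et al. [12] treated random censoring by modelling the quantile process with splines. Knight [11] showed that heteroscedasticity can change the rate of LAD. Closest to our rate results, Baby et al. [2] obtained squared error $1/n+(d/n)^2$, up to logarithms, in a dense uncensored Gaussian model with a linear scale.

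This paper makes two contributions. First, we strengthen the oracle theorem of [22]. We allow $\log d=o(n)$, remove the boundedness, full follow-up and tail conditions, and lower the limiting covariance to the information bound. The error law may depend measurably on all the covariates, including inactive ones. As in [22], $s$ is fixed in this result, and we add an integrability condition on the error density. Second, we prove a finite-sample bound for all $n$, $d$ and $s$ that adapts to subpopulations with small errors. In the heteroscedastic design of [22, Example 5.3], it gives the rate $\log(nd)/n$, whereas oracle LAD does no better than $n^{-1/2}/\log n$ even without censoring. Lower bounds accompany both results. These gains require a different estimator from that of [22].

Section 2 defines the estimators and Section 3 states their properties. Section 4 discusses computation, Section 5 gives examples, and Section 6 lists limitations. The proofs are in the Appendix.

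## 2 Method

Let $T$ and $C$ be the transformed failure and censoring times, with $C=\infty$ allowed, and suppose that
$$T=\beta_0^\top X+\varepsilon. \tag{2.1}$$
The vector $X\in\mathbb R^d$ may include a constant. We observe $n\ge3$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$. Let $S$ be the support of $\beta_0$, $s=|S|\ge1$ and $L=\log(nd)$. Write $\|\beta\|_0$ for the number of nonzero entries of $\beta$. Put
$$G(t)=\Pr(C\ge t),\qquad \pi(t)=\Pr(Y\ge t).$$
Let $\hat G$ be the left-continuous Kaplan–Meier estimator of $G$, and $\hat\pi$ the empirical version of $\pi$.

*Selection.* Let $\mathcal D_k$ consist of the finite intersections of open or closed half-spaces whose normal vectors have at most $k$ nonzero entries in total. It includes $\mathbb R^d$. Let $n_D=\#\{i:X_i\in D\}$ and
$$r_i(\beta,t)=I(Y_i\ge \beta^\top X_i\wedge t)-\tfrac12\hat G(\beta^\top X_i\wedge t).$$
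Call $\beta$ *accepted* if
$$\hat\pi(t)\max\Big\{-\sum_{X_i\in D}r_i(\beta,t),\ \sum_{X_i\in D,\ \beta^\top X_i\le t}r_i(\beta,t)\Big\}\le\lambda\{(kLn_D)^{1/2}+kL\} \tag{2.2}$$
for all $t\in\mathbb R$, $k\ge\max(1,\|\beta\|_0)$ and $D\in\mathcal D_k$. Here $\lambda$ is a sufficiently large absolute constant. The initial estimator $\tilde\beta$ is an accepted vector with the fewest nonzero entries, or zero if none is accepted. Its support is $\hat S$.

The residual $r_i$ is a version of that of Ying et al. [23]. Testing signs or moment inequalities on many sets at once is an idea from [1, 5, 16].

*Refitting.* Set $w=(L/n)^{1/4}$, and choose integers $N\to\infty$ with $N\le\log(n/L)$. Divide the sample into three folds whose sizes differ by at most one.

On the first fold, of size $n_1$, compute $\hat G$, the $\lceil n_1/N\rceil$th largest observed time $\hat\tau$, and the initial estimator $\check\beta$ based only on the covariates in $\hat S$. Define
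$$\hat W(t)=\frac{I(\delta=1\text{ or }Y\ge t)}{\hat G(Y\wedge t)},\qquad \hat W=\hat W(\hat\tau),\qquad \hat\psi(\beta)=\tfrac12-\hat W I(Y\le\beta^\top X),$$
and $\chi=I(\|X_{\hat S}\|\le N,\ \check\beta^\top X\le\hat\tau-2w)$. Consider weights $g$ and offsets $b$ of the form
$$g=\chi\sum_{l=1}^Nc_lI(X\in B_l),\qquad b=\chi\sum_{l=1}^Nc_l'I(X\in B_l)\{\hat W(t_l)-1\}, \tag{2.3}$$
where $B_l\in\mathcal D_N$, $t_l\le\hat\tau$, $0\le c_l\le1$ and $|c_l'|\le1$. The sets $B_l$ may involve any of the $d$ covariates. With $P_n$ denoting the average over the fold, let
$$\hat A=w^{-1}P_n[g\hat W I(0<Y-\check\beta^\top X\le w)X_{\hat S}X_{\hat S}^\top],\qquad \hat\Omega=P_n[\{g\hat\psi(\check\beta)+b\}^2X_{\hat S}X_{\hat S}^\top].$$
Among the pairs with $\hat A\succeq N^{-1}\mathbf I$, choose one that minimizes the trace of $\hat\Gamma=\hat A^{-1}\hat\Omega\hat A^{-1}$ to within $1/N$.

Keep these choices, and replace $\hat G$ in $\hat W(\cdot)$ by the Kaplan–Meier estimator from the second fold. On the third fold, minimize
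$$Q(\beta)=\tfrac12P_n\big[g\hat W|Y-\beta^\top X|+\{g(\hat W-1)-2b\}\beta^\top X\big] \tag{2.4}$$
over vectors supported on $\hat S$. Rotate the folds cyclically and average the three minimizers to obtain $\hat\beta$. If any step is undefined, put $\hat\beta=\tilde\beta$.

Discarding subjects whose fitted median lies beyond follow-up is in the spirit of [9]. The offset is an augmentation in the sense of Robins and Rotnitzky [15]. Choosing weights by their estimated variance appears in [17, 24], and the sample splitting follows [18].

## 3 Asymptotic Properties

Write $m=\beta_0^\top x$ and $F(e|x)=\Pr(\varepsilon\le e\mid X=x)$. Let $\tau_C$ and $\tau_Y$ be the right end points of the supports of $C$ and $Y$. With $u=\beta^\top x\wedge t$, define
$$h_{\beta,t}(x)=\{F(u-m|x)-\tfrac12\}_++I(\beta^\top x\le t)\{\tfrac12-F(u-m|x)\}_+ .$$
This is the amount by which the law of $T$ up to time $t$ contradicts the median $\beta^\top x$. Put
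$$\mathcal H_{k,t}(\beta)=\sup_{D\in\mathcal D_k}\frac{\{E h_{\beta,t}(X)I(X\in D)\}^2}{\Pr(X\in D)},$$
with $0/0=0$. Then $(Eh_{\beta,t})^2\le\mathcal H_{k,t}(\beta)\le Eh_{\beta,t}^2$.

Results that use (A3) or (A4) below refer to the following setting. There is a finite or infinite sequence of covariates whose joint law with $(T,C)$ is fixed, and $S$ is finite. We observe $d=d_n$ of them, and each is observed for all large $n$. The function $F$ is conditional on the whole sequence. The procedure does not use the order of the covariates.

**(A1)** $F(e|x)$ is continuous in $e$, and $F(0|x)=1/2$.

**(A2)** $C$ is independent of $(T,X)$.

**(A3)** $F(\cdot|x)$ has a finite derivative $f(x)$ at zero. For some $c>0$ and all unit vectors $v$ with $\|v\|_0\le2s$,
$$\Pr\{f(X)>0,\ \beta_0^\top X<\tau_C,\ |v^\top X|\ge c\}\ge c.$$

**(A4)** With $\omega_n(x)=\sup_{0<|e|\le2w}|\{F(e|x)-1/2\}/e-f(x)|$, either
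$$\text{(i) } E[\|X_S\|^2\omega_n^2]\to0\qquad\text{or}\qquad\text{(ii) } N^4E[\omega_nI(\|X_S\|\le N)]\to0.$$

**(A5)** There are $c_1\ge1$ and a function $\sigma>0$, whose sublevel sets agree almost surely with members of $\mathcal D_k$, such that $\Pr\{n^{-c_1}\le\sigma(X)\le n^{c_1}\}\ge1-1/n$ and
$$c_1^{-1}\min\{|e|/\sigma(x),1\}\le|F(e|x)-\tfrac12|\le c_1\min\{|e|/\sigma(x),1\}\quad\text{for all }e.$$

Conditions (C1) and (C2) of [22] imply (A1) and (A2). Together with their (C4) and (C5)(i), they imply (A3), by compactness of the unit sphere.

To interpret (A4), let $\bar f(x)=\sup_{e\ne0}|F(e|x)-1/2|/|e|$. If $E\|X_S\|^2\bar f^2<\infty$, dominated convergence gives (i) as $w\to0$, whatever $N$ is. If $\bar f$ is only integrable on each set $\{\|X_S\|\le R\}$, then (ii) holds when $N$ grows slowly enough. No such envelope is listed in [22]. It justifies differentiation under the expectation, a step that their quadratic expansion also needs.

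Condition (A5) is used only in Theorem 3.1(3). Its level-set requirement allows, for example, any unknown monotone or U-shaped function of an unknown sparse linear index.

For $m<\tau_C$, define
$$V(x)=\frac14\int_{-\infty}^0\frac{F(de|x)}{\{1-F(e|x)\}^2G(m+e)}\in[\tfrac14,\infty).$$
Let $U_R=\{m<\tau_C,\ \|X_S\|\le R,\ f\le R\}$ and
$$\mathcal I_R=E\Big[\frac{f(X)^2}{V(X)}X_SX_S^\top I(U_R)\Big],\qquad \Gamma=\lim_{R\to\infty}\mathcal I_R^{-1}.$$
Under (A3) the inverses exist for large $R$ and decrease. The limit is singular when the information is infinite in some direction.

**Theorem 3.1** (Consistency) *Assume* (A1) *and* (A2). *For all $n$, $d$ and $s$, the following statements hold together with probability at least $1-1/n$.*

(1) *The vector $\beta_0$ is accepted. In particular, $\|\tilde\beta\|_0\le s$.*

(2) *With $K$ depending only on $\lambda$, every accepted $\beta$ satisfies*
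$$\pi(t)^4\,\mathcal H_{k,t}(\beta)\le K\frac{(k+s+\|\beta\|_0)L}{n}\quad\text{for all }k\ge1,\ t\in\mathbb R. \tag{3.1}$$

(3) *If* (A5) *holds, then with $K$ depending also on $c_1$, every accepted $\beta$ satisfies*
$$\pi(t)^4\,Eh_{\beta,t}^2\le K\frac{(k+s+\|\beta\|_0)L\log^2n}{n}\quad\text{for all }t\in\mathbb R.$$

Thus the accepted vectors form a finite-sample confidence region. Parts (1) and (2) place no condition on the covariates.

**Lemma 3.2** (Sparsity) *Assume* (A1) *and* (A2). *If every $\beta$ with $\|\beta\|_0\le s$ and support different from $S$ violates* (3.1)*, then $\Pr(\hat S=S)\ge1-1/n$. Under* (A3) *and $\log d=o(n)$, this is the case for all large $n$. Moreover, $\|\tilde\beta-\beta_0\|\le K(L/n)^{1/2}$ on the same event, with $K$ depending on the law.*

Our main result is the following.

**Theorem 3.3** (Oracle property) *Assume* (A1)–(A4) *and $\log d=o(n)$. Then:*

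(1) *Sparsity: the support of $\hat\beta$ equals $S$ with probability tending to one.*

(2) *Asymptotic normality:*
$$\sqrt n(\hat\beta_S-\beta_{0S})\xrightarrow{D}N(0,\Gamma),\qquad\text{and}\qquad\hat\Gamma\xrightarrow{P}\Gamma .$$

The next theorem describes the sense in which these results are optimal.

**Theorem 3.4** (Optimality) *Assume* (A1) *and* (A2).

(1) *Let $\beta\in\mathbb R^d$ and $t\le\infty$, and suppose that $C\le t$ almost surely or $\beta^\top X\le t$ almost surely. There is a law satisfying* (A1) *and* (A2) *with coefficient $\beta$ whose observed sample is within total variation distance $2(nEh_{\beta,t}^2)^{1/2}$ of the true one.*

(2) *Suppose that* (A3) *holds, $\log d=o(n)$, $E\|X_S\|^2\bar f^2<\infty$ and $\Pr(\beta_0^\top X=\tau_C)=0$. There is a submodel through the true law, indexed by $\beta_S$ and satisfying* (A1) *and* (A2)*, that is differentiable in quadratic mean with information $\Gamma^{-1}$. The laws of $X$ and $C$ are constant in this submodel, and $\hat\beta_S$ is regular along it.*

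(3) *Under* (C1)–(C5) *of* [22]*, with $C$ continuous, $\Gamma\preceq\mathbf A_{11}^{-1}\boldsymbol\Sigma_{11}\mathbf A_{11}^{-1}$, the covariance in their Theorem* 3.3.

Suppose that follow-up ends at $t$, that $\pi(t)$ is bounded below, and that (A5) holds. By part (1), no valid confidence region can reliably exclude a vector with $nEh_{\beta,t}^2\to0$. Theorem 3.1(3) matches this up to the sparsity and logarithmic factors.

By part (2) and the convolution and local minimax theorems [21, Chapter 8], $\hat\beta_S$ is efficient. This holds even in comparison with procedures that know $S$, $G$ and the covariate law.

## 4 Computation

*Tuning parameters.* The constant $\lambda$ and the bandwidth $w$ do not depend on the law. Under (A4)(i), one may take $N=\lfloor\log(n/L)\rfloor$. No follow-up horizon has to be chosen.

*Algorithm.* Minimizing (2.4) is a linear program. The searches in (2.2) and (2.3) are combinatorial, and we claim no polynomial running time. The proof of Theorem 3.3 uses the selection step only through $\Pr(\hat S=S)\to1$ and $\|\check\beta-\beta_0\|=O_P\{(L/n)^{1/2}\}$. Any cheaper selector and first-fold estimator with these properties may be substituted.

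## 5 Examples

**Example 5.1** (Short follow-up) Let $X=1$ and $C\equiv\tau>\beta_0$, and let $T$ have a positive continuous density. The Kaplan–Meier weights are equal on all uncensored observations. The estimator of [22] therefore converges to the median of $T$ given $T\le\tau$, which is smaller than $\beta_0$. Theorem 3.3 applies for every $\beta_0\ne0$.

**Example 5.2** (Gain in variance) Suppose there is no censoring and only the intercept is nonzero. Then $\Gamma=1/(4Ef^2)$, whereas oracle LAD has variance $1/\{4(Ef)^2\}$. Take $\varepsilon=X_2^\nu e$, with $X_2$ uniform on $(0,1)$, $e$ independent standard normal and $0\le\nu<1$. Here $E\omega_n$ is bounded by a constant times a positive power of $w$, so (A4)(ii) holds for every allowed $N$. The ratio of the two variances is $(1-2\nu)_+/(1-\nu)^2$, which is zero for $\nu\ge1/2$.

**Example 5.3** (Gain in rate) Let the covariates be independent and uniform on $(0,1)$, and let
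$$T=\beta_0^\top X+X_J^\nu e,\qquad \beta_{0J}=0,\qquad\nu>1/2. \tag{5.1}$$
Here $e$ is independent of $X$, with a fixed continuous law and $\Pr(e\le0)=1/2$. None of $J$, $\nu$ or the law of $e$ is known. Assume (A2) and that, for fixed $t$ and $c_0>0$,
$$\pi(t)\ge c_0,\qquad\Pr(\beta_0^\top X\le t-c_0)\ge c_0. \tag{5.2}$$
The subscript $-J$ denotes deletion of coordinate $J$.

**Proposition 5.4** *In this model, let $sL/n\to0$ and let $n$ be large.*

(1) *With probability at least $1-1/n$,*
$$\|(\tilde\beta-\beta_0)_{-J}\|\le K(sL/n)^\nu,$$
*where $K$ depends on $\lambda$, $\nu$, $c_0$ and the law of $e$. If $\min_{j\in S}|\beta_{0j}|>K(sL/n)^\nu$, then on this event $\hat S=S$ and the bound holds for the whole vector.*

(2) *Let $e$ be standard Cauchy, $s$ even and $d\ge\max(n,s^2)$, and fix a censoring law with $G(1)>0$. There are $c,c_0>0$ and a family of $s$-sparse vectors satisfying* (5.2) *with $t=1$, whose nonzero entries have absolute value $cs^{-1/2}(sL/n)^\nu$, with two properties. Every selector errs with probability at least $1/2$ at some member. Every estimator has error at least $(c/4)(sL/n)^\nu$ outside coordinate $J$, with probability at least $1/2$, at some member.*

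For bounded $s\ge2$ and $d\ge n$, the selection threshold is therefore of exact order $(\log d/n)^\nu$. The case $\nu=1$ is the design of [22, Example 5.3] with median-zero errors.

For comparison, take $\nu=1$, fixed $s$, no censoring and a bounded density for $e$. By the subgradient condition, the error $\Delta$ of oracle LAD satisfies
$$\|P_n\operatorname{sgn}(\varepsilon)X_S\|\le2\sqrt s\,P_nI(|\varepsilon|\le\sqrt s\|\Delta\|).$$
The left side has exact order $n^{-1/2}$, and $\Pr(|\varepsilon|\le y)=O\{y\log(1/y)\}$. Hence $\|\Delta\|$ is not $o_P(n^{-1/2}/\log n)$.

## 6 Remark

The limit law is proved for a fixed law and fixed $s$, and the polynomially faster rates are proved for $\tilde\beta$ rather than $\hat\beta$. When $s$ grows, the sufficient and necessary signal strengths in Proposition 5.4 differ by a factor $\sqrt s$. In regular uncensored problems with growing $s$, the method of [20] needs weaker signals than our bound does and is cheaper to compute. Closing the $\sqrt s$ gap and finding a polynomial-time method with the guarantee (3.1) remain open.

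## Appendix

We write $P$ for expectation over a new observation with all estimated quantities held fixed, and $\|\cdot\|_P$ for the corresponding $L^2$ norm. Constants $K$ and $c$ may change from line to line. Two known inequalities are used.

First, suppose that a class of events picks out at most $\mathsf S$ subsets of any $2n$ points, and let $\eta=n^{-1}\log(8\mathsf S/p)$. By [4, Theorem 5.1], with probability at least $1-p$, every event $B$ in the class satisfies
$$|P_nB-PB|\le K\{(\eta PB)^{1/2}+\eta\}. \tag{A.1}$$

Second, the inequality of [3], with failure and censoring interchanged, gives
$$\Pr\Big\{\sqrt n\sup_t\Pr(T\ge t)|\hat G(t)-G(t)|>z\Big\}\le2.5e^{-2z^2+Kz}. \tag{A.2}$$
The constants in both inequalities are absolute. Under (A1) and (A2), failure and censoring times are almost surely untied.

*Proof of Theorem* 3.1 A half-space involving $j\ge1$ covariates, and possibly $Y$, can cut $2n$ points in at most $(nd)^{Kj}$ ways. Consider the events $D\cap B\cap B'$, where $D\in\mathcal D_k$ and each of $B,B'$ is a union of at most two half-spaces in $(X,Y)$ involving at most $k$ covariates. They pick out at most $(nd)^{Kk}$ subsets.

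Apply (A.1) to this class with $p=(nd)^{-3k}$, for every $k$. Also apply (A.2) and the Dvoretzky–Kiefer–Wolfowitz inequality with $z=K\sqrt L$. All these bounds hold together with probability at least $1-1/n$. On that event,
$$|\hat\pi(t)-\pi(t)|+\hat\pi(t)\sup_{v\le t}|\hat G(v)-G(v)|\le K(L/n)^{1/2}\quad\text{for all }t.$$

Let $\|\beta\|_0\le k$, $u=\beta^\top X\wedge t$ and $D\in\mathcal D_k$. Let $D'$ be either $D$ or $D\cap\{\beta^\top X\le t\}$. The function $G(u)=\int I(u\le v)\Pr(C\in dv)$ is a mixture of indicators, so (A.1) applies to both terms of $\{I(Y\ge u)-G(u)/2\}I(D')$. The conditional mean of the expression in braces is $G(u)\{1/2-F(u-m|X)\}$. Consequently,
$$\Big|\hat\pi(t)P_n[r(\beta,t)I(D')]-\pi(t)E\big[G(u)\{\tfrac12-F(u-m|X)\}I(D')\big]\Big|\le K\Big\{\Big(\frac{kL}{n}PD\Big)^{1/2}+\frac{kL}{n}\Big\}. \tag{A.3}$$
By (A.1), $PD$ and $P_nD$ are interchangeable on the right, up to a change of $K$.

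For $\beta=\beta_0$, the conditional mean is nonnegative, and it vanishes when $m\le t$. Hence (2.2) holds if $\lambda$ exceeds an absolute constant. This proves (1).

Now let $\beta$ be accepted, let $k\ge1$ be arbitrary, and take $D\in\mathcal D_k$. Put $\kappa=(k+s+\|\beta\|_0)L/n$. Apply the first inequality in (2.2) to $D\cap\{m<\beta^\top X,\ m<t\}$ and the second to $D\cap\{\beta^\top X<m\}$. Both sets belong to $\mathcal D_{k+2s+\|\beta\|_0}$.

On the two regions of summation, the signed conditional mean is $G(u)h_{\beta,t}\ge\pi(t)h_{\beta,t}$. On the rest of $D$, $h_{\beta,t}=0$. Thus (A.3) yields
$$\pi(t)^2E[h_{\beta,t}I(D)]\le K\{(\kappa PD)^{1/2}+\kappa\}.$$
If $PD\ge\kappa$, the last term is absorbed by the first. Otherwise the left side is at most $PD\le(\kappa PD)^{1/2}$. This proves (2). The argument is unchanged if $F$ is conditional on further, unused covariates.

For (3), fix $0<y<1/2$ and put $z_j=y2^{j-1}/c_1$. A point with $h_{\beta,t}>y$ and $2^{j-1}<\sigma\le2^j$ lies in one of the sets
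$$\{\sigma\le2^j,\ \beta^\top x-m>z_j,\ t-m>z_j\},\qquad\{\sigma\le2^j,\ \beta^\top x\le t,\ m-\beta^\top x>z_j\}.$$
These belong to $\mathcal D_{k+2s+2\|\beta\|_0}$, and $h_{\beta,t}\ge y/(2c_1^2)$ on each. Part (2) bounds their probabilities. Summing over the $O(\log n)$ relevant values of $j$ gives
$$\pi(t)^4\Pr(h_{\beta,t}>y)\le K\kappa y^{-2}\log n+n^{-1}.$$
Now use $Eh_{\beta,t}^2\le n^{-1}+\int_{n^{-1/2}}^{1}2y\Pr(h_{\beta,t}>y)\,dy$ and $h_{\beta,t}\le1/2$. □

*Proof of Lemma* 3.2 The first assertion follows from Theorem 3.1.

Since $\Pr(T>m|X)=1/2$, the median $m$ lies almost surely below the right end point of $T$. So $\{m<\tau_C\}=\{m<\tau_Y\}$ almost surely. As $\eta\downarrow0$ and $t\uparrow\tau_Y$, the events
$$B_{\eta,t}=\{m\le t-\eta,\ |F(e|X)-\tfrac12|\ge\eta|e|\text{ for all }|e|\le\eta\}$$
increase to $\{f>0,\ m<\tau_Y\}$. Fix $\eta$ and $t<\tau_Y$ so that the probability lost is at most $c/2$, with $c$ from (A3).

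For $\|\beta\|_0\le s$, we then have
$$Eh_{\beta,t}\ge(c/2)\,\eta\min(c\|\beta-\beta_0\|,\eta).$$
As $\pi(t)>0$ and $L/n\to0$, (3.1) with $k=1$ forces $\|\beta-\beta_0\|\le K(L/n)^{1/2}$. For large $n$, this is below $\min_{j\in S}|\beta_{0j}|$, so $\beta$ has support $S$. □

We next describe the relevant influence functions. Put $G_+(v)=\Pr(C>v)$ and $\mu(dv)=d\{1/G_+(v)\}$. Let $\Lambda$ be the cumulative hazard of $C$, and define
$$M(v)=I(C\le v,\ C<T)-\int_{(-\infty,v]}I(C\ge z,\ T>z)\,\Lambda(dz).$$
Integrals against $M$ or $\mu$ are over $v<\tau_C$. Given $(T,X)$, the process $M$ is a martingale, and
$$E\Big[\int\alpha\frac{dM}{G_+}\int\alpha'\frac{dM}{G_+}\,\Big|\,T,X\Big]=\int\alpha\alpha' I(v<T)\,d\mu \tag{A.4}$$
for square-integrable functions $\alpha,\alpha'$ of $(v,T,X)$. Let $W(t)$ be $\hat W(t)$ with $G$ in place of $\hat G$. Direct integration gives, whenever $G(t)>0$,
$$W(t)-1=-\int I(v<t)\frac{dM}{G_+}. \tag{A.5}$$

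Write $\bar F_x(v)=\Pr(T>v|x)$. Let $q(v,x)=1-1/\{2\bar F_x(v)\}$ for $v<m$, and $q=0$ otherwise. Thus $q(v,x)=\Pr(T\le m\mid T>v,x)$. On $\{m<\tau_C\}$, put
$$\psi=\frac12-\frac{\delta I(Y\le m)}{G(Y)},\qquad\phi=\psi-\int q\frac{dM}{G_+}.$$
By (A.5),
$$\phi=\tfrac12-I(T\le m)+\int\{I(T\le m)-q\}\frac{dM}{G_+}.$$
It follows from (A.4) that, given $X$, $\phi$ has mean zero and is orthogonal to every square-integrable $\int\alpha(v,X)\,dM/G_+$. By (A.4) and Fubini's theorem,
$$E(\phi^2|X)=\tfrac14+\tfrac12\int q\,d\mu=V(X).$$

Let $\Xi$ be the convex set of $\mathbb R^s$-valued functions $\xi=a(X)\phi+\zeta$, with $\zeta=\int\alpha(v,X)\,dM/G_+$, such that both terms are square integrable, $a=0$ on $\{m\ge\tau_C\}$, and
$$E[\|a\|f\|X_S\|]<\infty,\qquad E[afX_S^\top]=\mathbf I.$$

**Lemma A.1** *Under* (A1)–(A3)*, the functions $\xi_R=\mathcal I_R^{-1}X_S(f/V)I(U_R)\phi$ converge in $L^2$ to a function $\xi^*$ with mean zero and covariance $\Gamma$. Every $\xi=a\phi+\zeta\in\Xi$ satisfies $\operatorname{Cov}(\xi)\succeq\Gamma$ and*
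$$\max\{\|\xi-\xi^*\|_P^2,\ \|\zeta\|_P^2\}\le\|\xi\|_P^2-\operatorname{tr}\Gamma.$$

*Proof* Let $J_R=E[afX_S^\top I(U_R)]$, which tends to $\mathbf I$. The matrix Cauchy–Schwarz inequality gives
$$\operatorname{Cov}(a\phi)=E[aa^\top V]\succeq J_R\mathcal I_R^{-1}J_R^\top\to\Gamma.$$
Orthogonality now gives the covariance bound and the bound on $\zeta$.

Each $\xi_R$ lies in $\Xi$ and has covariance $\mathcal I_R^{-1}$. Hence the infimum of the squared norm on $\Xi$ is $\operatorname{tr}\Gamma$. Let $\xi^*$ be the element of smallest norm in the closure of $\Xi$. The projection inequality gives $\|\xi-\xi^*\|_P^2\le\|\xi\|_P^2-\operatorname{tr}\Gamma$ on $\Xi$. In particular, $\xi_R\to\xi^*$. □

*Proof of Theorem* 3.3 By Lemma 3.2, it suffices to analyse the refit with the nonrandom set $S$ in place of $\hat S$. Consider one ordering of the folds. Note that $N^cw\to0$ for every fixed $c$, that $w\ge n^{-1/4}$, and that $N\le\log n$.

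*Step 1: preliminary bounds.* With probability tending to one,
$$\|\check\beta-\beta_0\|\le Kw^2,\qquad\pi(\hat\tau)\ge1/(2N).$$
The first bound follows from Lemma 3.2 on the first fold, and the second from the Dvoretzky–Kiefer–Wolfowitz inequality. Also $\Pr(\hat\tau\ge t)\to1$ for every $t<\tau_Y$. By (A.2), both Kaplan–Meier estimators satisfy
$$\sup_{v\le\hat\tau}|\hat G(v)/G(v)-1|=O_P(Nn^{-1/2}). \tag{A.6}$$
On $\{\chi=1\}$ we have, for large $n$, $|\check\beta^\top X-m|\le w/2$ and $m\le\hat\tau-3w/2$.

Taking $e=2w$ in the definition of $\omega_n$ shows that $f\le\omega_n+1/(4w)$. Either form of (A4) gives $E[\|X_S\|\omega_nI(\|X_S\|\le N)]\to0$. Thus $f\|X_S\|$ is integrable wherever $X_S$ is bounded. Moreover, for $\Delta$ supported on $S$ with $N\|\Delta\|\le w$,
$$P[\chi|F(\Delta^\top X|X)-\tfrac12|]\le KN\|\Delta\|/w. \tag{A.7}$$

For a pair (2.3), let $b^0$ be $b$ with $G$ in place of $\hat G$. With $e=\check\beta^\top X-m$, let $f_w=\{F(e+w|X)-F(e|X)\}/w$. Then $|f_w-f|\le2\omega_n$ on $\{\chi=1\}$. Define
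$$A=P[gfX_SX_S^\top],\quad A_w=P[gf_wX_SX_S^\top],\quad\Omega=P[(g\psi+b^0)^2X_SX_S^\top].$$
We claim that, uniformly over the pairs,
$$\|\hat A-A_w\|+\|\hat\Omega-\Omega\|=O_P(N^cw). \tag{A.8}$$

Replacing $\hat G$ by $G$ changes $w\hat A$ and $\hat\Omega$ by $O_P(N^cn^{-1/2})$. Each entry is then an average of $O(N^2)$ products with boundedly many factors. Each factor is an indicator, a coordinate of $X_S$ bounded by $N$, or a weight $W(t)\le2N$.

Write the last two kinds of factor as integrals of the indicators of their level sets. The resulting events, with $\check\beta$ and $\hat\tau$ allowed to vary, pick out at most $(nd)^{KN}$ subsets. By (A.1), replacing $P_n$ by $P$ therefore costs $O_P(N^cw^2)$. Finally, replacing $\check\beta$ by $\beta_0$ inside $\hat\psi$ costs $O_P(N^cw)$, by (A.7). This proves (A.8).

*Step 2: the learned pair.* Fix $\epsilon>0$. For $R<\infty$ and $t_0<\tau_Y$, let $O=\{\|x_S\|<R,\ m<t_0\}$. Consider
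$$g^*=(f/V)I(O,\ f\le R),\qquad b^*=-g^*\int q\,dM/G_+.$$
For this pair, $A=\Omega=E[g^*fX_SX_S^\top]$. Choose $R$ and $t_0$ so that $\operatorname{tr}A^{-1}<\operatorname{tr}\Gamma+\epsilon$.

The set $O$ is a countable union of boxes in finitely many coordinates, and such boxes generate its measurable subsets. So $g^*$ is a bounded limit in probability of nonnegative step functions on these boxes. Likewise, the functions $I(x\in B)I(v<t)$, with $B\subset O$ a box and $t\le t_0$, span a dense subspace of $L^2(P\otimes\mu)$ on $O\times(-\infty,t_0)$.

By (A.4), (A.5) and dominated convergence, there is therefore a fixed pair of finite sums with $A\succ0$ and
$$\operatorname{tr}(A^{-1}\Omega A^{-1})<\operatorname{tr}\Gamma+2\epsilon.$$
Rescaling the pair leaves this trace unchanged, so its coefficients may be taken at most one in absolute value. With probability tending to one, $\chi=1$ on its boxes and the pair is admissible in the minimization. For this pair, $A_w\to A$.

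Since $\epsilon$ is arbitrary, (A.8) shows that the chosen pair satisfies
$$\|\xi\|_P^2\le\operatorname{tr}\Gamma+o_P(1),\qquad\text{where }\xi=\hat A^{-1}X_S(g\psi+b^0).$$
We can write $\xi=a\phi+\zeta$ with $\zeta=\int\alpha\,dM/G_+$, where
$$a=\hat A^{-1}X_Sg,\qquad\alpha(v,X)=\hat A^{-1}X_S\Big\{gq(v,X)-\chi\sum_lc_l'I(X\in B_l,\ v<t_l)\Big\}.$$
Here $\|a\|\le N^3$ pointwise, and $\|a\|_P\le2\|\xi\|_P=O_P(1)$ because $V\ge1/4$. Either form of (A4) therefore implies
$$P[\|a\|\|X_S\|\omega_n]=o_P(1). \tag{A.9}$$
Together with (A.8), this gives $J_n:=P[afX_S^\top]=\mathbf I+o_P(1)$. Applying Lemma A.1 to $J_n^{-1}\xi\in\Xi$ yields
$$\|\xi-\xi^*\|_P+\|\zeta\|_P=o_P(1). \tag{A.10}$$
In particular, $\hat\Gamma=P\xi\xi^\top+o_P(1)\xrightarrow{P}\Gamma$.

*Step 3: the effect of estimating $G$.* Condition on the first fold. From now on $\hat G$ comes from the second fold. Put
$$\hat\xi(\beta)=\hat A^{-1}X_S\{g\hat\psi(\beta)+b\},\qquad\rho=1-\hat G/G.$$
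Let $\bar M$ be the sum of the martingales $M$ over that fold, and let $Z(v)=\sum_iI(C_i\ge v,\ T_i>v)$. With probability tending to one, $Z(v)\ge cn\pi(v)$ and $\hat G(v)\le2G(v)$ for all $v<\hat\tau$. On this event, the Duhamel identity [7, Theorem 3.2.3] gives
$$\rho(t)=\int_{v<t}\frac{\hat G(v)}{G_+(v)}\frac{d\bar M(v)}{Z(v)},\qquad t\le\hat\tau.$$

For a new observation, the mean of $\hat W(t)$ given $(T,X)$ is $1/\{1-\rho(T\wedge t)\}$. Expanding this by (A.6) and interchanging integrals, we obtain
$$P\hat\xi(\beta_0)=-\int_{v<\hat\tau}\Theta(v)\frac{\hat G(v)}{G_+(v)}\frac{d\bar M(v)}{Z(v)}+O_P(N^c/n),$$
where $\Theta(v)=P[\alpha(v,X)I(T>v)]$ depends only on the first fold.

On the event above, the trace of the predictable variation of this integral is at most
$$\frac Kn\int_{v<\hat\tau}\frac{\|\Theta(v)\|^2}{\Pr(T>v)}\,d\mu\le\frac Kn\int P[\|\alpha\|^2I(T>v)]\,d\mu=\frac Kn\|\zeta\|_P^2.$$
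Lenglart's inequality and (A.10) give $P\hat\xi(\beta_0)=o_P(n^{-1/2})$. Also $\|\hat\xi(\beta_0)-\xi^*\|_P=o_P(1)$, by (A.6) and (A.10). Conditioning on the first two folds and applying Chebyshev's inequality on the third, we get
$$P_n\hat\xi(\beta_0)=P_n\xi^*+o_P(n^{-1/2}). \tag{A.11}$$

*Step 4: the minimizer.* Fix $R$, identify vectors supported on $S$ with $\mathbb R^s$, and let $\|\Delta\|\le Rn^{-1/2}$. By (A.6), (A.7) and (A.9), uniformly in $\Delta$,
$$P\{\hat\xi(\beta_0+\Delta)-\hat\xi(\beta_0)\}=-J_n\Delta+o_P(n^{-1/2})+O_P\{N^c/(nw)\}=-\Delta+o_P(n^{-1/2}).$$

Given the first two folds, the difference inside the expectation is the fixed function $a\hat W$, of norm at most $KN^4$, times a difference of two half-space indicators. By (A.7), it vanishes outside an event of probability $O(Nn^{-1/4})$. Apply (A.1) to these indicators and the level sets of $a\hat W$, now with $\log\mathsf S=O(\log n)$. The empirical fluctuation is uniformly
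$$O_P\{N^cn^{-5/8}(\log n)^{1/2}\}=o_P(n^{-1/2}).$$

The same inequality shows that at most $O_P(\log n)$ uncensored residuals vanish at any one $\beta$. So the choice of subgradient has a negligible effect. With (A.11), every element of $-\hat A^{-1}\partial Q(\beta_0+\Delta)$ equals
$$P_n\xi^*-\Delta+o_P(n^{-1/2}),$$
uniformly on the ball.

Consider the event $\|P_n\xi^*\|\le R/(2\sqrt n)$. On it, outside an event of vanishing probability, the map $\Delta\mapsto\Delta-\hat A^{-1}\partial Q(\beta_0+\Delta)$ sends the ball into its interior. By Kakutani's theorem it has a fixed point, which minimizes $Q$.

Every minimizer in the ball is a fixed point, and so lies within $o_P(n^{-1/2})$ of $P_n\xi^*$. The set of minimizers is convex, so there are none outside the ball. Letting $R\to\infty$ and averaging over the three orderings gives
$$\hat\beta_S-\beta_{0S}=\frac1n\sum_{i=1}^n\xi_i^*+o_P(n^{-1/2}). \tag{A.12}$$
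The central limit theorem proves (2). Part (1) follows from consistency and Lemma 3.2. □

*Proof of Theorem* 3.4 (1) Keep the laws of $X$ and $C$, and modify the law of $T$ given $x$. If $\beta^\top x\le t$, rescale the mass on each side of $\beta^\top x$ to $1/2$, using any continuous law on a side that had no mass.

If $\beta^\top x>t$, reduce the mass below $t$ proportionally to $1/2$ if it exceeds $1/2$. Then spread the remaining mass continuously above $t$ so that $\beta^\top x$ is a median. This last change is unobservable, because $C\le t$ in this case.

Use $\int(\sqrt p-\sqrt{p'})^2$ as the squared Hellinger distance. For the observed data given $x$, it is at most the corresponding distance between Bernoulli laws with parameters $1/2$ and $1/2+h_{\beta,t}(x)$. That is at most $4h_{\beta,t}(x)^2$. Squared Hellinger distance is subadditive over independent observations, and its square root bounds total variation. This proves (1).

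(2) Fix $x$ with $m<\tau_C$, and let $\Lambda_x=-\log\bar F_x$. The function $\gamma(v)=I(v\le m)/\{2\bar F_x(v)G(v)\}$ is bounded, and $\int\gamma\,d\Lambda_x=2V(x)$. Integration by parts in the definition of $\phi$ gives
$$\phi=\int_{-\infty}^Y\gamma\,d\Lambda_x-\delta\gamma(Y).$$
Replace $d\Lambda_x$ by $(1-\theta\gamma)\,d\Lambda_x$. The likelihood ratio of the observation is $1+\theta\phi+O(\theta^2)$, uniformly in $(Y,\delta)$. For small $e$, the new median is $m+e$ if
$$\theta=\frac{\Lambda_x(m+e)-\log2}{\int_{-\infty}^{m+e}\gamma\,d\Lambda_x}=\frac{f(x)}{V(x)}e+o(e).$$
The squared Hellinger distance is then $f^2e^2/(4V)+o(e^2)$, which is at most $4\bar f^2e^2$ for small $e$.

For $\Delta$ supported on $S$, put $e=\Delta^\top x$. Use this construction when it is defined and its squared distance is at most $4\bar f^2e^2$. Otherwise use the construction of part (1) with $t=\tau_C$, which obeys the same bound. For $m>\tau_C$ and small $e$, the latter leaves the observed law unchanged.

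Dominated convergence, with envelope $K\|X_S\|^2\bar f^2$, gives differentiability in quadratic mean with score
$$\dot\ell=X_S(f/V)\phi\,I(m<\tau_C).$$
Its covariance is $\Gamma^{-1}$, and $\xi^*=\Gamma\dot\ell$ by Lemma A.1. Regularity follows from (A.12) and Le Cam's third lemma.

(3) For continuous $C$, the matrix $\boldsymbol\Sigma_{11}$ is the covariance of Stute's influence function [19],
$$\varphi=X_S\operatorname{sgn}(\varepsilon)\frac{\delta}{G(Y)}+\int E[X_S\operatorname{sgn}(\varepsilon)\mid T>v]\frac{dM}{G_+}.$$
We have $\operatorname{sgn}(\varepsilon)\delta/G(Y)=2\psi+\delta/G(Y)-1$. Under (C3), $\delta/G(Y)-1=-\int dM/G_+$. Condition (C5)(ii) gives square integrability.

Since $\mathbf A_{11}=2E[fX_SX_S^\top]$, it follows that $\mathbf A_{11}^{-1}\varphi\in\Xi$ with $a=2\mathbf A_{11}^{-1}X_S$. Lemma A.1 completes the proof. □

*Proof of Proposition* 5.4 (1) Choose $z>0$ with $\Pr(e\le-z)\le1/4$ and $\Pr(e\le z)\ge3/4$. Let $p=K_1sL/n$, with $K_1$ a large constant. For large $n$, $p\le1$ and $zp^\nu\le c_0$.

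Suppose that $\|\beta\|_0\le s$ and that $\Delta=\beta-\beta_0$ satisfies $\|\Delta_{-J}\|\ge14zp^\nu/c_0$. Given $X_J$, the variable $\Delta^\top X$ is log-concave. Its density is therefore at most the reciprocal of its standard deviation, $\sqrt{12}/\|\Delta_{-J}\|$. Hence $\Pr(|\Delta^\top X|\le zp^\nu\mid X_J)\le c_0/2$.

As $m$ is independent of $X_J$, one of the two sets
$$\{X_J\le p,\ m\le t-c_0,\ \pm\Delta^\top X>zp^\nu\}\in\mathcal D_{4s}$$
has probability at least $pc_0/4$. On it, $h_{\beta,t}\ge1/4$. Thus $\mathcal H_{4s,t}(\beta)\ge pc_0/64$, which violates (3.1) when $K_1$ is large. This proves the error bound. The signal condition then gives $S\subset\hat S$, and equality follows from $|\hat S|\le s$.

(2) Take $J=d$ and $d'=\lfloor(d-1)/2\rfloor$. By the sparse Varshamov–Gilbert bound, there is a set of vectors $z\in\{0,1\}^{d'}$, each with $s/2$ ones, at pairwise Hamming distance at least $s/4$, whose log-cardinality is at least a constant times $s\log(d/s)$. Under our assumptions, $\log(d/s)\ge L/4$.

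Use the coefficients $r(z,-z)$, padded with zeros, where $r=cs^{-1/2}(sL/n)^\nu$. Their supports are distinct, and their pairwise distances lie between $r\sqrt{s/2}$ and $r\sqrt{2s}$. Each linear predictor has mean zero and variance tending to zero. So (5.2) holds with $t=1$ and a fixed $c_0$.

The Kullback–Leibler divergence between standard Cauchy laws shifted by $y$ is $\log(1+y^2/4)$. For two members with difference $\Delta$, the divergence of one observation, censored or not, is therefore at most
$$E\int_0^1\log\Big\{1+\frac{(\Delta^\top X)^2}{4x^{2\nu}}\Big\}dx\le K\,E|\Delta^\top X|^{1/\nu}\le K\|\Delta\|^{1/\nu}.$$
Here we used $\nu>1/2$ and $E(\Delta^\top X)^2=\|\Delta\|^2/12$.

The divergence between samples is thus at most $Kc^{1/\nu}sL$. For small $c$, Fano's inequality shows that every rule for identifying the member errs with probability at least $1/2$ at some member. Correct selection would identify the member, as would an estimation error below $r\sqrt s/4$. Both assertions follow. □
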